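\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ug}{\underline g}
\newcommand{\og}{\overline g}
\newcommand{\uW}{\underline W}
\newcommand{\oW}{\overline W}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title[The exact breakdown frontier]{The Exact Breakdown Frontier of a Stochastic Frontier Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper derives the identified set for conditional technical efficiency when the inefficiency and noise densities of a stochastic frontier model lie within uniform distances $c$ and $b$ of a benchmark. Acerenza and Rosas (2026) introduced this relaxation and gave outer bounds. We obtain the sharp bounds, with or without symmetry of the noise, and hence the exact breakdown frontier. For a normal noise benchmark we give closed-form bounds of width $O(b)$ that hold for every $c$, and prove that their first-order constant is optimal. A threshold below benchmark efficiency therefore cannot be overturned by misspecification of inefficiency alone, whereas the earlier frontier always reaches zero at a finite $c$. We also construct a finite-sample lower confidence band for the frontier. In a calibration to the earlier application, the tolerated misspecification of the noise grows at least sevenfold.
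\end{abstract}
\maketitle
{\footnotesize \textbf{Keywords}: Technical efficiency, Sharp bounds, Breakdown frontier, Sensitivity analysis.}

\section{Introduction}

This paper asks exactly what the data reveal about a producer's efficiency when the distributional assumptions of a stochastic frontier model hold only approximately. The model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977) splits a regression error into noise $v_i$ and inefficiency $u_i$. Producers are then scored by the conditional mean of $\exp(-u_i)$ (Battese and Coelli, 1988). Acerenza and Rosas (2026), henceforth AR, brought the breakdown analysis of Masten and Poirier (2020) to this setting. They let the density of $u_i$ move by $c$, and that of $v_i$ given $u_i$ by $b$, in the uniform norm. Their Lemma 1 bounds the score, and their breakdown frontier marks the pairs $(c,b)$ at which the lower bound meets a threshold. To our knowledge these are the only bounds available for this problem. In related work, Zhang (2026) obtains confidence regions for efficiency gaps in panels over a finite family of error laws, and Christensen and Connault (2023) bound counterfactuals over divergence neighborhoods of a latent distribution.

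A breakdown frontier is evidence of fragility only if the bounds behind it are sharp. The bounds of AR lose information in three ways. They treat the numerator and denominator of Bayes' rule separately. They do not fully exploit the fact that densities integrate to one. Finally, they do not require the latent distributions to reproduce the observed distribution of the composite error.

We obtain three results. First, Theorem \ref{thm:sharp} removes all three losses and characterizes the identified set. Removing only the first two already improves every positive lower bound of AR with $b>0$ (Proposition \ref{prop:nodata}). Second, Theorem \ref{thm:normal} shows that the third loss changes the shape of the frontier. If the noise benchmark is $N(0,\sigma^2)$ and the composite error has density $h$, then, whatever the distribution of inefficiency,
\[
\left|E[e^{-u_i}\mid\eps_i=\eps]-e^{\eps+\sigma^2/2}\,\frac{h(\eps+\sigma^2)}{h(\eps)}\right|
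\le b\,\frac{e^{\eps+\sigma^2/2}+E[e^{-u_i}]}{h(\eps)} .
\]
The constant is optimal as $b\downarrow0$, for every $c>0$, when the benchmark fits the data. The exact frontier thus stays above a positive level for all $c$, while the robust region of AR is bounded in $c$. Third, Theorem \ref{thm:inference} gives a lower confidence band for the whole frontier that needs no smoothing and does not assume that the benchmark is correct.

Several of our tools are borrowed. Turning a ratio into a family of linear problems over a band of densities is a device from robust Bayesian analysis (DeRobertis and Hartigan, 1981; Lavine, 1991a,b), and Proposition \ref{prop:nodata} adapts it. The description of feasible marginals by support functions goes back to Strassen (1965); see also Beresteanu, Molchanov and Molinari (2011). The case $b=0$ of the display above is the moment generating function form of Tweedie's formula (Efron, 2011; see Torres, 2026, for extensions). Chen, Deb and Ignatiadis (2026) study the regret of empirical Bayes rules under approximately normal noise. Our band follows the localization approach of Ignatiadis and Wager (2022). The main new work lies in the sharpness proofs, which move efficiency to its bound while preserving the entire observed distribution, both bands, and the symmetry of the noise.

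As in AR, the production frontier is held at its benchmark value. Section 2 presents the model, the bounds, the breakdown frontier and the inference procedure. Section 3 gives a numerical illustration, Section 4 discusses extensions and limits, and Section 5 concludes. The appendices contain the proofs.

\section{Framework}

\subsection{Set-up and the parameter of interest}

Log output satisfies
\[
y_i=F(\theta_x,x_i)+\eps_i,\qquad \eps_i=v_i-u_i,\qquad u_i\ge0 .
\]
With $\theta_x$ fixed, the density $h$ of $\eps_i$ is identified. A \emph{structure} is a joint density $j$ of $(u_i,v_i)$ on $\Omega=(0,\infty)\times\mathbb R$. For any integrable function $j$ on $\Omega$, write
\[
Rj(u)=\int j(u,v)\,dv,\qquad Qj(t)=\int j(u,t+u)\,du,\qquad Nj(t)=\int e^{-u}j(u,t+u)\,du .
\]
Integrals in $u$ run over $(0,\infty)$, and $\|\cdot\|$ is the uniform norm. For a structure, $Rj$ is the density of $u_i$ and $Qj$ is that of $\eps_i$. The parameter of interest is
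\[
TE_j(\eps)=E[e^{-u_i}\mid \eps_i=\eps]=Nj(\eps)/Qj(\eps).
\]

\subsection{The distributional assumptions and their relaxations}

Let $p$ and $g$ be the benchmark densities of inefficiency and noise. Fix $c\in[0,\infty]$ and $b\in[0,\infty)$.

\begin{assumption}[Parametric distance]\label{as:dist}
With $f=Rj$, almost everywhere,
\[
|f(u)-p(u)|\le c,\qquad |j(u,v)-f(u)g(v)|\le b\,f(u).
\]
\end{assumption}

This is Assumption 1 of AR for a benchmark with independent components, written in terms of the joint density. AR describe the noise as symmetric but do not use symmetry in their bounds, so we treat both readings. In the \emph{general model}, a structure is \emph{admissible} if it satisfies Assumption \ref{as:dist}. In the \emph{symmetric model}, it must also be even in $v$. Results apply to both models unless we say otherwise. An admissible structure is \emph{compatible} if $Qj=h$. The compatible structures form a convex set.

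\begin{assumption}[Regularity]\label{as:reg}
The densities $p$, $g$ and $h$ are positive and continuous, $p$ is bounded, and $g$ is even and uniformly continuous.
\end{assumption}

We maintain Assumption \ref{as:reg} throughout. It covers the Normal--Truncated Normal, Normal--Exponential and Normal--Half-Normal benchmarks. Put
\[
\ug=(g-b)_+,\qquad \og=g+b,\qquad m_f(t)=\int g(t+u)f(u)\,du ,
\]
and let $\mathcal P_c$ be the set of densities within distance $c$ of $p$. The benchmark structure $p(u)g(v)$ has error density $m_p$ and efficiency $TE_0$. We say that the benchmark \emph{fits} if $h=m_p$.

A conditional expectation is defined only almost everywhere, so a bound should not count as sharp merely because it can be reached by changing a density on a null set. We therefore define the \emph{identified set} $\mathcal I(\eps;c,b)$ as the set of $\tau$ such that, for every $\gamma>0$, some compatible structure has $|TE_j-\tau|\le\gamma$ almost everywhere on a neighborhood of $\eps$. One part of our main result uses the following condition.

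\begin{assumption}[Interior point]\label{as:int}
For some $b_0<b$, there is a structure $j_0$ that is compatible at $(c,b_0)$ and bounded away from zero on compact subsets of $\Omega$.
\end{assumption}

If the benchmark fits, Assumption \ref{as:int} holds for all $c\ge0$ and $b>0$.

\subsection{Sharp bounds for the parameter of interest}

For a density $q$, a radius $r<\infty$ and a bounded function $\psi$, define
\begin{equation}\label{eq:M}
M_{q,r}[\psi]=\inf_{\lambda\in\mathbb R}\Big\{\lambda+\int\big[(\psi-\lambda)_+(q+r)-(\lambda-\psi)_+(q-r)_+\big]\Big\}.
\end{equation}
This is the largest mean of $\psi$ over densities within $r$ of $q$ (Lemma \ref{lem:bathtub}). Let $\cF=\cF(c,b,h)$ be the set of $f\in\mathcal P_c$ that satisfy the linear inequalities
\begin{equation}\label{eq:F}
\int\varphi h\le\int M_{g,b}[\varphi_u]\,f(u)\,du\qquad\text{for all bounded Borel }\varphi .
\end{equation}
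Here $\varphi_u(v)=\varphi(v-u)$ in the general model, and $\varphi_u(v)=\frac12\{\varphi(v-u)+\varphi(-v-u)\}$ in the symmetric model. Next define
\begin{align*}
\uW_\eps(\tau,f)&=\int\big[(e^{-u}-\tau)_+\,\ug(\eps+u)-(\tau-e^{-u})_+\,\og(\eps+u)\big]f(u)\,du,\\
\oW_\eps(\tau,f)&=\int\big[(e^{-u}-\tau)_+\,\og(\eps+u)-(\tau-e^{-u})_+\,\ug(\eps+u)\big]f(u)\,du,
\end{align*}
and
\begin{equation}\label{eq:LU}
L(\eps)=\inf_{f\in\cF}\max_{\tau\in[0,1]}\Big\{\tau+\frac{\uW_\eps(\tau,f)}{h(\eps)}\Big\},\qquad
U(\eps)=\sup_{f\in\cF}\min_{\tau\in[0,1]}\Big\{\tau+\frac{\oW_\eps(\tau,f)}{h(\eps)}\Big\}.
\end{equation}
We show the arguments $c$, $b$ and $h$ only when needed. If $\cF$ is empty, the data refute $(c,b)$, and we set $L=+\infty$ and $U=-\infty$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] $\cF=\{Rj: j\text{ is compatible}\}$.
\item[(ii)] If $\cF\ne\emptyset$, then $L$ and $U$ are continuous, and every compatible structure has $L\le TE_j\le U$ almost everywhere. Hence $\mathcal I(\eps;c,b)\subseteq[L(\eps),U(\eps)]$.
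\item[(iii)] Under Assumption \ref{as:int}, $\mathcal I(\eps;c,b)=[L(\eps),U(\eps)]$ for every $\eps$.
\item[(iv)] In the general model, with or without Assumption \ref{as:int},
\[
[L(\eps;c,b),U(\eps;c,b)]\subseteq\mathcal I(\eps;c,b')\qquad\text{for every }b'>b .
\]
\end{enumerate}
\end{theorem}

The theorem reduces a problem over joint densities to a convex program in the density of $u_i$ alone. Given $f$, the least favorable noise has a threshold form. Along the line $v=\eps+u$, it equals $\ug$ for small $u$ and $\og$ for large $u$, with the switch placed so as to reproduce $h(\eps)$. The rest of the observed distribution matters only through $\cF$. The proof, like those of the results below, is in Appendix \ref{app:main}.

The lower bound that AR use for their frontier is $L_{AR}=N_{AR}/D_{AR}$, where\footnote{The denominator in their Lemma 1, $\int\og(\eps+u)(p(u)+c)\,du$, is infinite when $bc>0$. We compare with the finite version in their Section 2.4, which gives a larger bound. Proposition \ref{prop:nodata} confirms that this version is valid.}
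\[
N_{AR}=\int e^{-u}\ug(\eps+u)(p(u)-c)_+\,du,\qquad D_{AR}=m_p(\eps)+c\int g(\eps+u)\,du+b .
\]
It does not use $h$, and we next give the best bound with that property. For $c<\infty$, let
\[
G_\eps(\tau)=\inf_{f\in\mathcal P_c}\uW_\eps(\tau,f),\qquad L^\circ(\eps)=\max\{\tau\in[0,1]:G_\eps(\tau)\ge0\}.
\]
If $w$ is the bracket in $\uW_\eps(\tau,f)$, then $G_\eps(\tau)=-M_{p,c}[-w]$. Thus $L^\circ$ takes only two scalar searches to compute. Write
\[
d_p(\tau)=\int|e^{-u}-\tau|\,p(u)\,du,\qquad d_g(\tau)=\int|e^{-u}-\tau|\,g(\eps+u)\,du .
\]

\begin{proposition}\label{prop:nodata}
Let $c<\infty$.
\begin{enumerate}
\item[(i)] Every admissible structure has $TE_j(\eps_i)\ge L^\circ(\eps_i)$ almost surely. For every $\tau\in(L^\circ(\eps),1]$, some admissible structure has $TE_j<\tau$ almost everywhere near $\eps$.
\item[(ii)] $L\ge L^\circ\ge L_{AR}$. The second inequality is strict if $b>0$ and $L_{AR}>0$.
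\item[(iii)] $G_\eps(\tau)\ge m_p(\eps)\{TE_0(\eps)-\tau\}-c\,d_g(\tau)-b\{d_p(\tau)+c\}$.
\end{enumerate}
\end{proposition}

\subsection{An application to normal noise: closed-form bounds and the breakdown frontier}

In this subsection $g$ is the $N(0,\sigma^2)$ density, as in all the specifications of AR. Define
\[
A(\eps)=e^{\eps+\sigma^2/2},\qquad T(\eps)=A(\eps)\frac{h(\eps+\sigma^2)}{h(\eps)},\qquad \mu_f=\int e^{-u}f(u)\,du ,
\]
and
\[
\bar\mu(b)=\min\Big\{1,\ \inf_{z\in\mathbb R}\frac{\int_{-\infty}^z e^th(t)\,dt+be^z}{e^{\sigma^2/2}\,\Phi(z/\sigma-\sigma)}\Big\},
\]
where $\Phi$ is the standard normal distribution function. Completing the square gives
\begin{equation}\label{eq:tilt}
e^{-u}g(t+u)=A(t)\,g(t+\sigma^2+u).
\end{equation}
In particular, $T=TE_0$ when the benchmark fits.

\subsubsection{The identified region}

\begin{theorem}\label{thm:normal}
\begin{enumerate}
\item[(i)] For all $c\in[0,\infty]$ and $b\ge0$,
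\[
T(\eps)-b\,\frac{A(\eps)+\bar\mu(b)}{h(\eps)}\le L(\eps),\qquad U(\eps)\le T(\eps)+b\,\frac{A(\eps)+\bar\mu(b)}{h(\eps)} .
\]
\item[(ii)] Suppose that $h=m_{f_0}$ for a positive continuous density $f_0$, and that $c>\|f_0-p\|$. Then the bounds in (i) are sharp to first order: as $b\downarrow0$, $\bar\mu(b)\to\mu_{f_0}$ and
\[
\lim_{b\downarrow0}\frac{T(\eps)-L(\eps)}b=\lim_{b\downarrow0}\frac{U(\eps)-T(\eps)}b=\frac{A(\eps)+\mu_{f_0}}{h(\eps)} .
\]
\item[(iii)] If the benchmark fits and $c=0$, the two limits instead equal $\min_{\tau\in[0,1]} d_p(\tau)/h(\eps)$.
\end{enumerate}
\end{theorem}

When the benchmark fits, the local sensitivity to the noise assumption therefore takes only two values: one at $c=0$, and a larger one common to all $c>0$. Part (ii) is a limit for fixed $c$, and we claim no rate. At a given $b>0$, the sharp interval may be shorter than the interval in part (i).

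\subsubsection{The breakdown frontier}

Fix $\eps$ and $\tau_0\in[0,1]$, and consider the conclusion $TE(\eps)>\tau_0$. The bound $L$ is nonincreasing in $c$ and $b$. For any noise benchmark, define the robust region and the breakdown frontier by
\[
RR=\{(c,b):L(\eps;c,b)>\tau_0\},\qquad b^*(c,\tau_0)=\sup\{b\ge0:(c,b)\in RR\},
\]
with $\sup\emptyset=0$. Refuted pairs belong to $RR$ vacuously. There are none when the benchmark fits.

This frontier is exact. If $b<b^*$, every compatible structure satisfies the conclusion almost everywhere near $\eps$. If $b>b^*$, the identified set contains a value no larger than $\tau_0$. The second claim follows from Theorem \ref{thm:sharp}(iv) in the general model, and from Theorem \ref{thm:sharp}(iii) in the symmetric model under Assumption \ref{as:int}.

\begin{corollary}\label{cor:frontier}
Let $g$ be normal. For every $c\in[0,\infty]$,
\begin{equation}\label{eq:floor}
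b^*(c,\tau_0)\ge\max\Big\{\frac{m_p(\eps)\{TE_0(\eps)-\tau_0\}-c\,d_g(\tau_0)}{d_p(\tau_0)+c},\ \
\frac{h(\eps)\{T(\eps)-\tau_0\}}{1+A(\eps)}\Big\},
\end{equation}
where the first term is dropped if $c=\infty$. If the benchmark fits, then as $\tau_0\uparrow TE_0(\eps)$,
\[
\frac{b^*(c,\tau_0)}{TE_0(\eps)-\tau_0}\longrightarrow
\begin{cases}
h(\eps)/\min_\tau d_p(\tau),& c=0,\\
h(\eps)/\{A(\eps)+\mu_p\},& c>0 .
\end{cases}
\]
\end{corollary}

The second term in \eqref{eq:floor} does not involve $c$, and it is positive whenever $\tau_0<T(\eps)$. By contrast, $L_{AR}=0$ for all $b$ once $c\ge\|p\|$.

\subsection{Estimation and inference for the breakdown frontier}

Let $\eps_1,\dots,\eps_n$ be independent draws from $h$. Suppose $h$ is known to be $\Lambda$-Lipschitz, where $\Lambda=\infty$ imposes nothing. For a level $\alpha_n\in(0,1)$, put $r_n=\{\log(2/\alpha_n)/(2n)\}^{1/2}$. Let $\mathcal H_n$ be the set of positive, continuous, $\Lambda$-Lipschitz densities whose distribution function is within $r_n$ of the empirical one. Define
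\[
\widehat L_n(\eps;c,b)=\inf_{h'\in\mathcal H_n}L(\eps;c,b,h'),\qquad
\widehat b_n(c,\tau_0)=\sup\{b\ge0:\widehat L_n(\eps;c,b)>\tau_0\}.
\]

\begin{theorem}\label{thm:inference}
\begin{enumerate}
\item[(i)] For every $n$, on an event of probability at least $1-\alpha_n$, we have $\widehat L_n\le L$ and $\widehat b_n\le b^*$ simultaneously for all $\eps,c,b,\tau_0$ and all benchmarks $(p,g)$.
\item[(ii)] Fix a benchmark, and let $\alpha_n\to0$ and $r_n\to0$. If $\Lambda<\infty$, $c<\infty$ and $b^*(c,\tau_0)\le\|g\|$, then $\widehat b_n(c,\tau_0)\to b^*(c,\tau_0)$ in outer probability.
\item[(iii)] Fix a normal $g$, and let $r_n\to0$. Even if $\Lambda=\infty$, almost surely
\[
\liminf_{n\to\infty}\ \inf_{c}\ \widehat b_n(c,\tau_0)\ge\frac{h(\eps)\{T(\eps)-\tau_0\}}{1+\tau_0+A(\eps)} .
\]
\end{enumerate}
\end{theorem}

Since part (i) is simultaneous over benchmarks, $p$ and $g$ may be fitted on the same sample. If $\theta_x$ is estimated, one takes the union of the sets $\mathcal H_n$ over a confidence set for $\theta_x$ and adds the two error probabilities. Part (ii) is the counterpart, for the exact frontier, of Lemma 2 of AR. Part (iii) shows that a positive lower bound, uniform in $c$, can be learned without a smoothness constant.

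\section{Numerical Illustration}

We take exponential inefficiency with rate $3.7$, normal noise with $\sigma=0.19$, and $\eps=0$. This is a calibration to the rice-farm application of AR, with no new estimation and no sampling error. It reproduces their benchmark value $TE_0(0)=0.898$ and, to two decimals, their frontier values at $c=0$ and $c=0.1$.

The inputs to \eqref{eq:floor} are $m_p(0)=1.142$ and $A(0)=1.018$, together with $(d_p,d_g)=(0.167,0.085)$ at $\tau_0=0.7$ and $(0.136,0.049)$ at $\tau_0=0.8$. Table \ref{tab} reports the results. The entries for finite $c$ use only the first term of \eqref{eq:floor}, so they rest on the same information as the bounds of AR. The last column uses the second term with $h=m_p$.

\begin{table}[ht]
\centering
\caption{Tolerated relaxation $b$ of the noise density at $\eps=0$. A dash means that the conclusion is not supported even at $b=0$.}\label{tab}
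\begin{tabular}{llcccc}
\toprule
Threshold & Frontier & $c=0$ & $c=0.1$ & $c=0.5$ & $c=\infty$\\
\midrule
$0.70$ & AR & $0.16$ & $0.11$ & -- & --\\
       & Exact & $\ge1.35$ & $\ge0.81$ & $\ge0.27$ & $\ge0.11$\\
$0.80$ & AR & $0.07$ & $0.02$ & -- & --\\
       & Exact & $\ge0.81$ & $\ge0.45$ & $\ge0.13$ & $\ge0.05$\\
\bottomrule
\end{tabular}
\end{table}

In the four cells where the frontier of AR is positive, the exact frontier is at least seven times higher. Their robust region ends near $c=0.29$ for the threshold $0.70$, and near $c=0.13$ for $0.80$. The exact region extends to every $c$.

\section{Further remarks}

\subsection{Allowing for other noise benchmarks}

Normality gives the closed form in Theorem \ref{thm:normal}, but the frontier stays away from zero without it.

\begin{proposition}\label{prop:general}
For any $g$ satisfying Assumption \ref{as:reg}, if the benchmark fits and $\tau_0<TE_0(\eps)$, then $\inf_cb^*(c,\tau_0)>0$.
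\end{proposition}

\subsection{Heteroskedasticity and dependence on the inputs}

The identification results can be applied conditionally on $x_i$, with $p$, $g$ and $h$ replaced by conditional densities. Theorem \ref{thm:normal}(i) then allows inefficiency to depend on the inputs in any way, provided the production frontier is given.

\subsection{The intercept and independence}

The limited role of $c$ relies on holding the production frontier fixed. Suppose the true intercept exceeds the benchmark one by $a$. For a producer with benchmark residual $\eps$, Theorem \ref{thm:normal}(i) then holds with $A$ and $T$ multiplied by $e^{-a}$ and $\bar\mu$ replaced by one.

Assumption \ref{as:dist} also lets the noise depend on inefficiency. If the true components are required to be independent, our bounds remain valid, but we do not claim that they are sharp.

\section{Conclusions}

We have characterized the identified set and the breakdown frontier for conditional technical efficiency under uniform relaxations of both latent densities. Once the observed distribution is imposed, the two assumptions play different roles. For a given production frontier, a threshold below the efficiency of a well-fitting benchmark survives any misspecification of inefficiency, as long as the noise density is close enough to its benchmark. Under normal noise, \eqref{eq:floor} says how close is enough. Sharp bounds under independence, or with an unknown production frontier, remain open.

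\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Acerenza, S. and F. Rosas (2026). Stochastic frontier meets breakdown frontier. arXiv:2604.26088.
\item Aigner, D., C. A. K. Lovell, and P. Schmidt (1977). Formulation and estimation of stochastic frontier production function models. \emph{Journal of Econometrics} 6, 21--37.
\item Battese, G. E. and T. J. Coelli (1988). Prediction of firm-level technical efficiencies with a generalized frontier production function and panel data. \emph{Journal of Econometrics} 38, 387--399.
\item Beresteanu, A., I. Molchanov, and F. Molinari (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica} 79, 1785--1821.
\item Chen, J., N. Deb, and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
\item Christensen, T. and B. Connault (2023). Counterfactual sensitivity and robustness. \emph{Econometrica} 91, 263--298.
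\item DeRobertis, L. and J. A. Hartigan (1981). Bayesian inference using intervals of measures. \emph{Annals of Statistics} 9, 235--244.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} 106, 1602--1614.
\item Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117, 1149--1166.
\item Lavine, M. (1991a). Sensitivity in Bayesian statistics: the prior and the likelihood. \emph{Journal of the American Statistical Association} 86, 396--399.
\item Lavine, M. (1991b). An approach to robust Bayesian analysis for multidimensional parameter spaces. \emph{Journal of the American Statistical Association} 86, 400--403.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
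\item Masten, M. A. and A. Poirier (2020). Inference on breakdown frontiers. \emph{Quantitative Economics} 11, 41--111.
\item Meeusen, W. and J. van den Broeck (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. \emph{International Economic Review} 18, 435--444.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.
\item Zhang, X. (2026). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
\end{list}}

\appendix

\section{Proofs of the main results}\label{app:main}

The lemmas used here are proved in Appendix \ref{app:aux}. For a function $X$ on $\Omega$, write $X^s(u,v)=X(u,v)+X(u,-v)$. A product such as $fg$ on $\Omega$ means $f(u)g(v)$. For $j\ge0$, the second inequality in Assumption \ref{as:dist} is equivalent to
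\begin{equation}\label{eq:band}
f\ug\le j\le f\og .
\end{equation}
Put $\ell_t(f)=\max_{\tau\in[0,1]}\{\tau+\uW_t(\tau,f)/h(t)\}$, so that $L(t)=\inf_{f\in\cF}\ell_t(f)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Step 1: part (i).} Fix $f\in\mathcal P_c$. The set $\mathcal Q_f=\{Qj:j\text{ admissible},\ Rj=f\}$ is nonempty and convex. It is closed in $L^1$ by Lemma \ref{lem:compact}. Let $k_1,k_2,\dots$ be $L^1$-dense among the densities within $b$ of $g$, restricted to even densities in the symmetric model. By Lemma \ref{lem:bathtub},
\[
\sup_m\int\varphi(v-u)k_m(v)\,dv=M_{g,b}[\varphi_u].
\]
In the symmetric model this uses the fact that the even part of a density within $b$ of $g$ is again within $b$ of $g$.

It follows that $\int\varphi\,Qj\le\int M_{g,b}[\varphi_u]f(u)\,du$ on $\mathcal Q_f$. The structure $j(u,v)=f(u)k_{m(u)}(v)$, where $m(u)$ is the first index within $\gamma$ of the supremum, attains this bound up to $\gamma$. So the right side of \eqref{eq:F} is the support function of $\mathcal Q_f$. By the separation theorem in $L^1$, $h\in\mathcal Q_f$ if and only if \eqref{eq:F} holds.

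\medskip\noindent
\textbf{Step 2: part (ii).} If $j$ satisfies \eqref{eq:band}, then for almost every $t$ and all $\tau$,
\begin{equation}\label{eq:lin}
\uW_t(\tau,f)\le Nj(t)-\tau\,Qj(t)\le\oW_t(\tau,f).
\end{equation}
For compatible $j$, divide by $Qj=h$ and use part (i) to get $L\le TE_j\le U$. The functions $t\mapsto\uW_t(\tau,f)$ and $t\mapsto\oW_t(\tau,f)$ are bounded by $\|g\|+b$ and share the modulus of continuity of $g$. Hence $\ell_t(f)$, $L(t)$ and $U(t)$ are continuous in $t$.

\medskip\noindent
\textbf{Step 3: rearranging a thin strip.} On compatible structures, $j\mapsto TE_j=Nj/h$ is affine, so identified sets are convex. It therefore suffices to treat the two endpoints in parts (iii) and (iv). We treat $L(\eps)$. For $U(\eps)$, exchange $\ug$ and $\og$ and reverse the inequalities. We may assume $\cF\neq\emptyset$.

Fix $\gamma\in(0,1)$. Choose a compatible $j$, with $f=Rj$, such that $\ell_\eps(f)<L(\eps)+\gamma$. Take a Borel version that satisfies \eqref{eq:band} everywhere and, in the symmetric model, is even in $v$. Choose a compact set $K\subset(0,\infty)\setminus\{-\eps\}$ on which $f$ is bounded and such that $2b\int_{K^c}f<\gamma h(\eps)$. Take $0<\eta<\min\{1,\operatorname{dist}(-\eps,K)\}$ so small that
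\[
|\ell_t(f)-L(\eps)|<\gamma\quad\text{and}\quad 2b\int_{K^c}f<\gamma h(t)\qquad\text{for }|t-\eps|\le\eta .
\]

Let $q_{t,s}(u)$ equal $\ug(t+u)$ for $u\le s$ and $\og(t+u)$ for $u>s$. As $s$ runs from $0$ to $\max K$, the integral $\int_Kq_{t,s}f$ moves continuously and monotonically from $\int_K\og(t+u)f$ to $\int_K\ug(t+u)f$. Let $s(t)$ be the first $s$ at which it equals $\int_Kj(u,t+u)\,du$. Monotonicity makes $s(t)$ measurable. Define
\[
\Delta_0(u,t+u)=\mathbf 1\{u\in K,\ |t-\eps|\le\eta\}\,\big[q_{t,s(t)}(u)f(u)-j(u,t+u)\big].
\]
Then $Q\Delta_0=0$ and $|\Delta_0|\le2bf$.

Let $\Delta=\Delta_0$ in the general model and $\Delta=\Delta_0^s$ in the symmetric model, and put $\tilde j=j+\Delta$. The reflection of $\Delta_0$ vanishes on the strip $|v-u-\eps|\le\eta$, because $|v-u-\eps|\le\eta$ and $|-v-u-\eps|\le\eta$ together force $|u+\eps|\le\eta$. Hence $f\ug\le\tilde j\le f\og$, and $Q\tilde j(t)=h(t)$ for almost every $t$ with $|t-\eps|\le\eta$. For such $t$, with $\tau=e^{-s(t)}$, we have $\uW_t(\tau,f)=\int(e^{-u}-\tau)q_{t,s(t)}f$. Together with \eqref{eq:lin}, this gives
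\[
h(t)\ell_t(f)\le N\tilde j(t)\le\tau h(t)+\uW_t(\tau,f)+2b\int_{K^c}f\le h(t)\{\ell_t(f)+\gamma\}.
\]
Therefore
\begin{equation}\label{eq:strip}
|N\tilde j(t)/h(t)-L(\eps)|\le2\gamma\qquad\text{for almost every $t$ with }|t-\eps|\le\eta .
\end{equation}

The marginals of $\tilde j$ are not yet correct, but the errors are small. For fixed $u$, $\Delta$ vanishes outside a set of $v$ of length $4\eta$. Along a line $v=t+u$, the reflection of $\Delta_0$ vanishes outside an interval of $u$ of length $\eta$. Thus, with $j$ and $K$ fixed,
\begin{equation}\label{eq:defect}
\|R\Delta\|+\|Q\Delta\|=O(\eta)\qquad\text{as }\eta\downarrow0 .
\end{equation}

\medskip\noindent
\textbf{Step 4: restoring the marginals, and part (iii).} Let $a=R\Delta$, let $\rho$ be the uniform density on $[-1,1]$, and put $\beta=Q(\Delta-a\rho)$. Then $\|\beta\|=O(\eta)$ by \eqref{eq:defect}, and $\beta$ is supported in a bounded interval that does not depend on $\eta$. Since $R(\Delta-a\rho)=0$, we have $\int\beta=0$. In the symmetric model, $\int t\beta(t)\,dt=0$ as well, by Lemma \ref{lem:repair}(i). With $\zeta$ and $E_\beta$ as in that lemma, set
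\[
C(u,v)=a(u)\rho(v)+
\begin{cases}
\zeta(u)\beta(v-u)&\text{in the general model},\\
E_\beta^s(u,v)&\text{in the symmetric model}.
\end{cases}
\]
Then $RC=R\Delta$, $QC=Q\Delta$ and $\|C\|=O(\eta)$. The support of $C$ lies in a compact subset of $\Omega$ that does not depend on $\eta$. In the symmetric model, $C$ is even in $v$.

Take $j_0$ from Assumption \ref{as:int}, let $f_0=Rj_0$, and define
\[
j^*=(1-\gamma)(\tilde j-C)+\gamma j_0 .
\]
Then $Qj^*=h$, and $f^*=Rj^*=(1-\gamma)f+\gamma f_0$ lies in $\mathcal P_c$. Both $j_0$ and $f_0$ are bounded away from zero on compact sets. For small $\eta$ we therefore have $|C|\le\gamma\min\{j_0,(b-b_0)f_0\}$. This gives $j^*\ge0$ and
\[
|j^*-f^*g|\le(1-\gamma)bf+\gamma b_0f_0+|C|\le bf^* ,
\]
so $j^*$ is compatible. Near $\eps$, both $N\tilde j/h$ and $Nj_0/h$ lie in $[0,1]$, and $NC/h=O(\eta)$. By \eqref{eq:strip}, for small $\eta$ we get $|TE_{j^*}-L(\eps)|\le4\gamma$ almost everywhere near $\eps$. This proves (iii).

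\medskip\noindent
\textbf{Step 5: part (iv).} In the general model, $Q\Delta=0$. Hence $a=R\Delta$ satisfies $\int a=0$, and also $|a|\le4b\eta f$. Take $4b\eta\le\gamma$ and put $\omega=\gamma f-(1-\gamma)a$, so that $0\le\omega\le2\gamma f$ and $\int\omega=\gamma$. Define
\[
j^*(u,v)=(1-\gamma)\tilde j(u,v)+\omega(u)h(v-u).
\]
Then $j^*\ge0$, $Rj^*=f$ and $Qj^*=h$. Since $h\le\|g\|+b$,
\[
|j^*-fg|\le\{b+3\gamma(\|g\|+b)\}f ,
\]
which is at most $b'f$ for small $\gamma$. Finally, $TE_{j^*}=(1-\gamma)N\tilde j/h+\int e^{-u}\omega$ is within $3\gamma$ of $L(\eps)$ almost everywhere near $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nodata}]
The function $G_\eps$ is nonincreasing and Lipschitz, and $G_\eps(0)\ge0$. So $L^\circ$ is well defined.

(i) Validity follows from \eqref{eq:lin} with $\tau=L^\circ(t)$. Now let $\tau>L^\circ(\eps)$, and choose $f\in\mathcal P_c$ with $\uW_\eps(\tau,f)<0$. On the set where $\big||v|-|u+\eps|\big|\le\eta$, let $k_\eta(v\mid u)$ equal $\ug(v)$ if $e^{-u}>\tau$ and $\og(v)$ otherwise. Elsewhere let it equal $g(v)$. Then $a(u)=\int k_\eta\,dv-1$ satisfies $|a|\le4b\eta$. For $\gamma\in(0,1)$, put
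\[
k=(1-\gamma)k_\eta+\{\gamma-(1-\gamma)a\}g .
\]
For $\eta$ small relative to $\gamma$, each $k(\cdot\mid u)$ is a positive even density, and $|k-g|\le(1-\gamma)b(1+4\eta\|g\|)\le b$. So $j=fk$ is admissible. For $|t-\eps|\le\eta$,
\[
Nj(t)-\tau Qj(t)\le(1-\gamma)\uW_t(\tau,f)+2\gamma\|g\|,
\]
which is negative if $\gamma$ and then $\eta$ are small enough.

(ii) Taking $\tau=L^\circ(\eps)$ in \eqref{eq:LU} gives $L\ge L^\circ$. With $\ug$ and $\og$ evaluated at $\eps+u$,
\[
\uW_\eps(\tau,f)=\int e^{-u}\ug f-\tau\int\og f+\int\min(e^{-u},\tau)(\og-\ug)f .
\]
For $f\in\mathcal P_c$ we have $\int\og f=m_f(\eps)+b\le D_{AR}$. Also $\og-\ug\ge b$. Hence
\[
G_\eps(\tau)\ge N_{AR}-\tau D_{AR}+b\int\min(e^{-u},\tau)(p-c)_+ .
\]
At $\tau=L_{AR}<1$ the right side is nonnegative. It is positive if $b>0$ and $L_{AR}>0$, and continuity of $G_\eps$ then gives $L^\circ>L_{AR}$.

(iii) By the definition of $\uW$,
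\begin{equation}\label{eq:crude}
\uW_\eps(\tau,f)\ge\int(e^{-u}-\tau)g(\eps+u)f(u)\,du-b\int|e^{-u}-\tau|f(u)\,du .
\end{equation}
Replacing $f$ by $p$ changes the first integral by at most $c\,d_g(\tau)$. It changes the second by at most $c$, because $\int(f-p)=0$ and $\big||e^{-u}-\tau|-\tau\big|\le e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Write $A=A(\eps)$.

\medskip\noindent
\textbf{Step 1: part (i).} Let $f\in\cF$, and take a compatible $j$ with $Rj=f$. Applying $Q$ to $|j-fg|\le bf$ and using continuity gives
\begin{equation}\label{eq:mf}
|m_f(t)-h(t)|\le b\qquad\text{for all }t .
\end{equation}
This does not use normality. By \eqref{eq:tilt}, both $\uW_\eps(0,f)$ and $\oW_\eps(0,f)$ are within $b\mu_f$ of $A\,m_f(\eps+\sigma^2)$. They are therefore within $b(A+\mu_f)$ of $h(\eps)T(\eps)$. Moreover, for every $z$,
\begin{equation}\label{eq:mu}
\int_{-\infty}^ze^tm_f(t)\,dt=e^{\sigma^2/2}\int e^{-u}\,\Phi\Big(\frac{z+u}\sigma-\sigma\Big)f(u)\,du\ge e^{\sigma^2/2}\,\Phi(z/\sigma-\sigma)\,\mu_f .
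\end{equation}
With \eqref{eq:mf}, this shows $\mu_f\le\bar\mu(b)$. Taking $\tau=0$ in \eqref{eq:LU} proves (i).

Now let $h=m_{f_0}$. The equality in \eqref{eq:mu} gives $\limsup_{b\downarrow0}\bar\mu(b)\le\mu_{f_0}/\Phi(z/\sigma-\sigma)$ for every $z$. Since also $\bar\mu(b)\ge\mu_{f_0}$, we have $\bar\mu(b)\to\mu_{f_0}$. For part (ii), it remains to construct symmetric structures that attain the constant.

\medskip\noindent
\textbf{Step 2: perturbing the noise along two lines.} Fix $\gamma\in(0,1/6)$. Choose a continuous $\kappa:(0,\infty)\to[0,1]$ with $\int(1-\kappa)f_0<\gamma$, whose support is compact and avoids the points $-\eps$, $-\eps-\sigma^2/2$ and $-\eps-\sigma^2$. On that support, the four points $\pm(u+\eps)$ and $\pm(u+\eps+\sigma^2)$ are more than $2\eta$ apart for some $\eta>0$. With $\chi(x)=(1-|x|/\eta)_+$, put
\[
\Delta_0(u,v)=(1-3\gamma)\kappa(u)f_0(u)\big[\chi(v-u-\eps)-\chi(v-u-\eps-\sigma^2)\big],\qquad\Delta=\Delta_0^s .
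\]
Then $\Delta$ is continuous, compactly supported and even in $v$. It satisfies $R\Delta=0$, $|\Delta|\le(1-3\gamma)f_0$, and
\begin{equation}\label{eq:lines}
\Delta(u,\eps+u)=-\Delta(u,\eps+\sigma^2+u)=(1-3\gamma)\kappa(u)f_0(u).
\end{equation}
By Lemma \ref{lem:repair}(i), integrating $Q\Delta$ twice gives a compactly supported $C^2$ function $\Gamma$ with $\Gamma''=Q\Delta$.

\medskip\noindent
\textbf{Step 3: offsetting the perturbation through the inefficiency density.} Let $\xi>0$. By Lemma \ref{lem:dense}, there is $\Psi\in C_c^\infty(0,\infty)$ with $\|\Gamma+m_\Psi\|_{C^2}<\xi$. Put $\psi=\Psi''$. Choose an even, continuous, compactly supported density $g_1$ so close to $g$ that
\[
\|g_1-g\|_{L^1}\|\Psi\|_{C^2}<\xi\qquad\text{and}\qquad|\psi|\,\|g_1-g\|\le\gamma f_0 .
\]
The function $\Gamma_1(t)=\Gamma(t)+\int\Psi(v-t)g_1(v)\,dv$ has compact support, and $\|\Gamma_1\|_{C^2}<2\xi$. Its second derivative is $\beta=Q(\Delta+\psi g_1)$. Lemma \ref{lem:repair}(ii) applies to $\beta$, whose primitive is $\Gamma_1'$, and gives $\|E_\beta^s\|\le2\xi(2\|\zeta\|+\|\zeta'\|)$. Since $E_\beta^s$ vanishes unless $u\in[1,2]$, we can fix $\xi$ at the outset so that $|E_\beta^s|\le\gamma f_0$. Define
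\[
J=\Delta+\psi g_1-E_\beta^s,\qquad Z=J-\psi g .
\]
Then $J$ is continuous, even in $v$ and compactly supported in $\Omega$, and
\[
RJ=\psi,\qquad QJ=0,\qquad|Z-\Delta|\le2\gamma f_0,\qquad|Z|\le(1-\gamma)f_0 .
\]
None of these functions depends on $b$.

\medskip\noindent
\textbf{Step 4: part (ii).} Let $j_\pm=f_0g\pm bJ$, with marginals $f_\pm=f_0\pm b\psi$. For small $b$ we have $j_\pm\ge0$, $\|f_\pm-p\|\le c$ and $b|\psi|\le\gamma f_0$. Then
\[
|j_\pm-f_\pm g|=b|Z|\le bf_\pm\qquad\text{and}\qquad Qj_\pm=h .
\]
So $j_\pm$ are compatible in both models, and $TE_{j_\pm}=T\pm b\,NJ/h$ is continuous. From $QJ=0$ we get $m_\psi=-QZ$. By \eqref{eq:tilt} and \eqref{eq:lines},
\begin{align*}
NJ(\eps)&=NZ(\eps)+A\,m_\psi(\eps+\sigma^2)=NZ(\eps)-A\,QZ(\eps+\sigma^2)\\
&\ge\int(e^{-u}+A)\{(1-3\gamma)\kappa-2\gamma\}f_0\ \ge\ A+\mu_{f_0}-6\gamma(1+A).
\end{align*}
Theorem \ref{thm:sharp}(ii) gives $L(\eps)\le TE_{j_-}(\eps)$ and $U(\eps)\ge TE_{j_+}(\eps)$. Let $b\downarrow0$ and then $\gamma\downarrow0$. With Step 1, this proves (ii).

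\medskip\noindent
\textbf{Step 5: part (iii).} Here $\cF=\{p\}$. Substituting $\ug=g-\min(b,g)$ in \eqref{eq:LU} gives
\[
\frac{T(\eps)-L(\eps)}b=\frac1{h(\eps)}\min_{\tau\in[0,1]}\int\Big[(e^{-u}-\tau)_+\min\Big\{1,\frac{g(\eps+u)}b\Big\}+(\tau-e^{-u})_+\Big]p(u)\,du .
\]
The integral is within $\int\mathbf 1\{g(\eps+u)<b\}\,p(u)\,du$ of $d_p(\tau)$, uniformly in $\tau$, and this error tends to zero. The upper bound is handled in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frontier}]
If $b$ is below the first term in \eqref{eq:floor}, Proposition \ref{prop:nodata}(iii) gives $G_\eps(\tau_0)>0$. Then $L(\eps)\ge\tau_0+G_\eps(\tau_0)/h(\eps)>\tau_0$. If $b$ is below the second term, apply Theorem \ref{thm:normal}(i) with $\bar\mu\le1$. The limits follow by inverting the expansions in Theorem \ref{thm:normal}(ii) and (iii), since $L$ is nonincreasing in $b$.
\end{proof}

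\begin{proof}[Proof of Theorem \ref{thm:inference}]
Let $H$ and $\widehat H_n$ be the population and empirical distribution functions.

(i) Massart (1990) shows that $P(\|\widehat H_n-H\|>r)\le2e^{-2nr^2}$ for all $r>0$. Hence $h\in\mathcal H_n$ with probability at least $1-\alpha_n$, and all the inequalities hold on that event.

For the other two parts, work on the almost sure event where $\delta_n=r_n+\|\widehat H_n-H\|\to0$. Every member of $\mathcal H_n$ has a distribution function within $\delta_n$ of $H$.

(ii) Fix $0\le b<b^*(c,\tau_0)$, so that $b<\|g\|$ and $L(\eps)>\tau_0$. Choose $x$ with $\tau_0<x<L(\eps)$, and suppose that $\widehat L_n<x$ infinitely often. Along a subsequence there are $h_n\in\mathcal H_n$ and $f_n\in\cF(c,b,h_n)$ with
\[
\tau+\uW_\eps(\tau,f_n)/h_n(\eps)<x\qquad\text{for all }\tau\in[0,1].
\]
Averaging over $[\eps-a,\eps+a]$ gives $|h_n(\eps)-h(\eps)|\le\delta_n/a+\Lambda a$ for every $a>0$. So $h_n(\eps)\to h(\eps)$. By Lemma \ref{lem:compact}, a further subsequence of $f_n$ converges weakly to some $f\in\cF(c,b,h)$. The bracket in $\uW_\eps$ is bounded and continuous in $u$, so $\ell_\eps(f)\le x$. This contradicts $x<L(\eps)$. Hence $\widehat b_n\ge b$ eventually, and $\liminf_n\widehat b_n\ge b^*$. Part (i) with $\alpha_n\to0$ gives the other direction.

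(iii) Fix $b$ below the stated bound. Let $h'\in\mathcal H_n$ and $f\in\cF(\infty,b,h')$. The function $m_f$ is $\|g'\|$-Lipschitz. Averaging $|m_f-h'|\le b$ over $[t-a,t+a]$ gives
\[
|m_f(t)-h(t)|\le b+\|g'\|a+\delta_n/a+\sup_{|s-t|\le a}|h(s)-h(t)| .
\]
With $a=\delta_n^{1/2}$, the right side is $b+o(1)$, uniformly in $f$ and $h'$. By \eqref{eq:crude} and \eqref{eq:tilt},
\begin{align*}
\uW_\eps(\tau_0,f)&\ge A(\eps)m_f(\eps+\sigma^2)-\tau_0m_f(\eps)-b\\
&\ge h(\eps)\{T(\eps)-\tau_0\}-b\{1+\tau_0+A(\eps)\}-o(1).
\end{align*}
This is eventually bounded away from zero. Since $h'(\eps)\le\|g\|+b$, it follows that $\widehat L_n(\eps;\infty,b)>\tau_0$ for large $n$. Monotonicity in $c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Suppose that $b^*(\infty,\tau_0)=0$. Then there are $b_n\downarrow0$ and $f_n\in\cF(\infty,b_n,h)$ with
\[
\int e^{-u}g(\eps+u)f_n(u)\,du\le\tau_0h(\eps)+o(1).
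\]
The $f_n$ are tight by \eqref{eq:tight} below. Let $\pi$ be a weak limit point on $[0,\infty)$. By \eqref{eq:mf}, $\int g(t+u)\,\pi(du)=m_p(t)$ for all $t$. The characteristic function of $g$ is nonzero near the origin, so those of $\pi$ and $p$ agree on an interval. Their difference is holomorphic in the upper half-plane and continuous up to the real line. By Schwarz reflection and the identity theorem, it vanishes identically. So $\pi$ has density $p$, and the display gives $TE_0(\eps)\le\tau_0$, a contradiction.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\subsection{Bands of densities}

The first lemma is a version of the classical bathtub principle.

\begin{lemma}\label{lem:bathtub}
Let $q$ be a density on $\mathbb R$ or on $(0,\infty)$, let $0\le r<\infty$, and let $\psi$ be bounded and Borel. The supremum of $\int\psi k$ over densities $k$ with $|k-q|\le r$ equals $M_{q,r}[\psi]$.
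\end{lemma}

\begin{proof}
Since $\int\psi k=\lambda+\int(\psi-\lambda)k$, the supremum is at most $M_{q,r}[\psi]$, with equality if $r=0$. For $r>0$, put $\underline q=(q-r)_+$ and $w=1-\int\underline q>0$. Let $\nu$ be the measure with density $q+r-\underline q$. It is atomless and $\sigma$-finite, and has infinite mass. So $\lambda=\inf\{x:\nu(\psi>x)\le w\}$ is finite, and
\[
\nu(\psi>\lambda)\le w<\nu(\psi>\lambda-\gamma)\qquad\text{for every }\gamma>0 .
\]
Choose $D$ between these two level sets with $\nu(D)=w$. The density $k$ equal to $q+r$ on $D$ and to $\underline q$ elsewhere has $\int\psi k$ within $\gamma w$ of the objective in \eqref{eq:M} at $\lambda$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $j_n$ be admissible at $(c,b)$, and let the laws $Qj_n$ converge weakly to $h$. Suppose either that $Rj_n$ does not depend on $n$, or that $c<\infty$ and $b<\|g\|$. Then a subsequence of $j_n$ converges weakly to a compatible structure.
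\end{lemma}

\begin{proof}
If $b<\|g\|$, choose $x$ with $\int_{-\infty}^x\ug>0$. Under any admissible structure, for every $y$,
\begin{equation}\label{eq:tight}
P(\eps_i\le x-y)\ge P(u_i\ge y)\int_{-\infty}^x\ug .
\end{equation}
So in both cases the laws of $u_i$ are tight, and hence so are those of $(u_i,v_i)$. Let $P$ be a weak limit point on $[0,\infty)\times\mathbb R$. Its first marginal has a density $f\in\mathcal P_c$. This is immediate in the first case. In the second, it follows by testing $|Rj_n-p|\le c$ against nonnegative continuous functions with compact support in $[0,\infty)$.

For such a test function $\phi$ on $[0,\infty)\times\mathbb R$, the maps $u\mapsto\int\phi\,\ug\,dv$ and $u\mapsto\int\phi\,\og\,dv$ are bounded and continuous. Passing to the limit in \eqref{eq:band} gives $\iint\phi f\ug\le\int\phi\,dP\le\iint\phi f\og$. So $P$ has a density satisfying \eqref{eq:band}. The law of $v-u$, and invariance under $v\mapsto-v$, also pass to the limit.
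\end{proof}

\subsection{Symmetric corrections}

The next construction is in the spirit of the ``ghosts'' of tomography, which are functions whose line integrals vanish in prescribed directions. Fix a smooth density $\zeta$ supported in $[1,2]$.

\begin{lemma}\label{lem:repair}
\begin{enumerate}
\item[(i)] Let $X$ be bounded, compactly supported in $\Omega$ and even in $v$, with $RX=0$. Then $\beta=QX$ satisfies $\int\beta=\int t\beta(t)\,dt=0$.
\item[(ii)] Let $\beta$ be bounded and compactly supported, with $\int\beta=\int t\beta(t)\,dt=0$. Put $B(t)=\int_{-\infty}^t\beta$ and
\[
E_\beta(u,v)=\zeta(u)\beta(v-u)-\tfrac12\zeta'(u)B(v-u).
\]
Then $E_\beta^s$ is even in $v$ and compactly supported in $\Omega$, and
\[
RE_\beta^s=0,\qquad QE_\beta^s=\beta,\qquad\|E_\beta^s\|\le2\|\zeta\|\|\beta\|+\|\zeta'\|\|B\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two integrals are $\iint X$ and $\iint(v-u)X$. Evenness gives $\iint vX=0$, and $RX=0$ gives $\iint X=\iint uX=0$.

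(ii) The function $B$ is Lipschitz with compact support, and $\int B=-\int t\beta(t)\,dt=0$. Hence $RE_\beta=0$. Since $\int\zeta=1$ and $\int\zeta'=0$, we have $QE_\beta=\beta$. On the line $v=t+u$, the reflected term equals
\[
\zeta(u)\beta(-t-2u)-\tfrac12\zeta'(u)B(-t-2u)=-\tfrac12\frac{d}{du}\big[\zeta(u)B(-t-2u)\big]
\]
almost everywhere, and this integrates to zero. The norm bound is immediate.
\end{proof}

\subsection{Approximation by one-sided normal mixtures}

Let $C_0^2$ be the space of $C^2$ functions on $\mathbb R$ that vanish at infinity together with their first two derivatives. Its norm is $\|\phi\|_{C^2}=\max_{k\le2}\|\phi^{(k)}\|$.

\begin{lemma}\label{lem:dense}
If $g$ is normal, then $\{m_\Psi:\Psi\in C_c^\infty(0,\infty)\}$ is dense in $C_0^2$.
\end{lemma}

\begin{proof}
Every continuous linear functional on $C_0^2$ has the form $S(\phi)=\sum_{k=0}^2\int\phi^{(k)}d\nu_k$, with finite signed measures $\nu_k$. Suppose that $S(m_\Psi)=0$ for all $\Psi$. Then
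\[
V(u)=\sum_{k=0}^2\int g^{(k)}(t+u)\,\nu_k(dt)
\]
vanishes for $u>0$. Since $V$ extends to an entire function, it vanishes on $\mathbb R$. Its Fourier transform is
\[
\int e^{i\omega u}V(u)\,du=e^{-\sigma^2\omega^2/2}\sum_{k=0}^2(-i\omega)^k\int e^{-i\omega t}\nu_k(dt),
\]
so the sum is zero for every $\omega$. By Fourier inversion, $S$ vanishes on $C_c^\infty(\mathbb R)$, which is dense in $C_0^2$. Thus $S=0$, and the Hahn--Banach theorem gives the claim.
\end{proof}

\end{document}
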